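\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Lor}{\mathbb{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
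\DeclareMathOperator{\diam}{diam}

\title{Sharp bounds on the size of $(\eps,\delta)$-solutions of unbounded
semidefinite and quadratic vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(\eps,\delta)$-solution of a convex vector optimization problem consists of a
$\delta$-outer approximation of the recession cone of the upper image and of minimizers
that approximate the rest within $\eps$. We study how many minimizers it must contain.
Consider a feasible semidefinite problem with $q\ge2$ objectives such that the dual of
some weighted sum scalarization is strictly feasible and the homogeneous constraint has
singularity degree at most $s$, where $s\ge1$. We show that
$O(\eps^{-(q-1)/2}\delta^{-((q-1)2^s-1)/2})$ weak minimizers suffice, and that this order
is attained for all $q$, $s$ and all ordering cones. For such problems with two objectives
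and a $k\times k$ constraint, $k\ge2$, the worst-case exponent of $1/\delta$ is exactly
$(2^{k-1}-1)/2$, and it is attained with recession cone $\R^2_+$. For convex quadratic
problems with strong duality and a proper upper image, the worst-case order over all
ordering cones is $\eps^{-(q-1)/2}\delta^{-(2q-3)/2}$.
\end{abstract}

\section{Introduction}\label{sect:intro}

Solving a convex vector optimization problem (CVOP) usually means finding finitely many
minimizers whose images generate a polyhedral approximation of the upper image. The
effort this takes is at least the number of minimizers required. For a linear problem
with a polyhedral ordering cone, the upper image is a polyhedron and has an exact finite
description \cite{Loehne11}. For a CVOP with $q$ objectives and a compact feasible set,
the convergence rate proved in \cite{AUU24} corresponds to $O(\eps^{-(q-1)/2})$
iterations for an error $\eps$.

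For unbounded problems, a polyhedral approximation at finite Hausdorff distance need not
exist \cite{Ulus18}. This led to the $(\eps,\delta)$-solutions of \cite{WURKH23}, in which
a second tolerance $\delta$ is allowed for the recession cone of the upper image; see
\cite{Doerfler22} for a related notion for convex sets. Such a solution is computed in two
phases. The first approximates the recession cone and the second finds the minimizers.
Kov\'a\v{c}ov\'a and Ulus \cite{KU} carry out the first phase for semidefinite, quadratic
and linear problems by projecting the feasible sets of the duals of the weighted sum
scalarizations. With two objectives, their first phase amounts to two scalar programs.
These works do not estimate the size of the solution, and it is noted in \cite{DKL26} that
general conditions even for its existence are unclear.

In this paper, we ask how much can be gained from a better first phase. To this end we
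study the least number $N(\eps,\delta)$ of weak minimizers in an $(\eps,\delta)$-solution,
where the approximation of the recession cone may be chosen freely. This number bounds
the output size of every algorithm from below. We determine its worst-case order for the
two nonlinear classes of \cite{KU}.

For semidefinite problems, we assume feasibility and strict feasibility of the dual of one
weighted sum scalarization. If the homogeneous constraint has singularity degree at most
$s$, where $s\ge1$, then
\[
N(\eps,\delta)=O\bigl(\eps^{-(q-1)/2}\,\delta^{-((q-1)2^s-1)/2}\bigr),
\]
where the constant depends on the problem. For every $q\ge2$, $s\ge1$ and ordering cone
there is a problem that attains this order (Theorems~\ref{thm:sdp}
and~\ref{thm:round}). In terms of the order $k\ge2$ of the matrices, the worst-case
exponent of $1/\delta$ is exactly $(2^{k-1}-1)/2$ for $q=2$. For $3\le q\le k$, we
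determine it as $(q-1)2^{k-2}$ up to an additive term depending only on $q$
(Theorem~\ref{thm:order}). The examples for these last two statements have recession cone
$\R^q_+$, so the first phase has nothing to compute. One of them has two objectives, ten
variables and a $10\times10$ constraint with coefficients in $\{0,\pm\frac12,\pm1\}$, and
each of its $(1,0.1)$-solutions contains more than $10^{243}$ minimizers.

Convex quadratic problems are much milder. Under strong duality, and if the upper image
is not the whole space, their worst-case order over all ordering cones is
$\eps^{-(q-1)/2}\delta^{-(2q-3)/2}$, whatever the number of variables and constraints
(Theorem~\ref{thm:quad}). The example that attains it also shows that a boundedness
criterion in \cite{KU} needs to be corrected.

Our arguments build on several earlier ideas. The singularity degree was introduced by
Sturm \cite{Sturm00} to describe error bounds. Repeated squaring is the mechanism of
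Khachiyan's example, and Pataki and Touzov \cite{PT24} relate the resulting large feasible
points to the singularity degree of a dual system. Our estimate of dual multipliers is a
quantitative and uniform form of the construction by which Louren\c{c}o, Muramatsu and
Tsuchiya \cite{LMT16} approach the semidefinite cone. Escape rates of minimizers under a
perturbation of a scalar objective are studied in \cite{Nguyen26}. These results concern
the magnitude of single points and not the number of points in an approximation. To count
points, we use the net of Dudley \cite{Dudley74} and Bronshtein and Ivanov \cite{BI75},
together with a covering of the boundary layer of a convex body of the kind developed in
\cite{AFM17,AM26}.

The paper is organized as follows. Section~\ref{sect:prelim} fixes the notation and
Section~\ref{sect:problem} defines $N(\eps,\delta)$. Section~\ref{sect:general} bounds this
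number from above and below through the values of the weighted sum scalarizations.
Section~\ref{sect:special} applies the bounds to semidefinite and quadratic problems, and
Section~\ref{sect:examples} gives explicit examples.

\section{Preliminaries}\label{sect:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a
matrix, $B(y,r)$ for a closed Euclidean ball and $d^H$ for the Hausdorff distance. The
closure, interior, relative interior, convex hull and convex conic hull are denoted by
$\cl$, $\Int$, $\ri$, $\conv$ and $\cone$. A set $A$ has recession cone $A_\infty$ and dual
cone $A^+=\{w\mid w^\T a\ge0\ \forall a\in A\}$. The symmetric and the positive
semidefinite $k\times k$ matrices form the sets $S^k$ and $S^k_+$. The range of a matrix $M$
is $\ran M$, and $E_{ij}$ is the matrix whose only nonzero entry is a one in position
$(i,j)$.

Throughout, $q\ge2$ and $d:=q-1$. The self-dual Lorentz cone is
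$\Lor:=\{(v_0,v')\in\R\times\R^d\mid\norm{v'}\le v_0\}$. The letter $\kappa$, with or
without an index, denotes a positive constant that may change between occurrences. It may
depend on the problem, but never on $\eps$, $\delta$ or the parameter $t$ used below.

We need the following facts on self-concordant barriers
\cite[Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]{NN94}. For every compact convex set
$\Lambda\subseteq\R^m$ with nonempty interior there are a constant $\vartheta$ and a $C^3$
function $b$ on $\Int\Lambda$ with positive definite Hessian $H$ that have the following
properties. Put $\norm{h}_u:=(h^\T H(u)h)^{1/2}$ for $u\in\Int\Lambda$. If
$r:=\norm{v-u}_u<1$, then $v\in\Int\Lambda$ and
\begin{equation}\label{eq:dikin}
(1-r)^2H(u)\preceq H(v)\preceq(1-r)^{-2}H(u).
\end{equation}
Moreover,
\begin{equation}\label{eq:grad}
\nabla b(u)^\T(v-u)\le\vartheta\qquad\text{for all }u\in\Int\Lambda,\ v\in\Lambda.
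\end{equation}
In particular, the ellipsoid $E(u,r):=\{v\mid\norm{v-u}_u\le r\}$ lies in $\Lambda$ for
$r\le1$.

\section{Problem description}\label{sect:problem}

Let the ordering cone $C\subseteq\R^q$ be closed, convex and pointed with nonempty
interior, and fix $c\in\Int C$ with $\norm{c}=1$. For a nonempty convex set
$\X\subseteq\R^n$ and a $C$-convex function $f:\R^n\to\R^q$, we consider
\begin{equation}\tag{P}\label{eq:P}
\text{minimize } f(x)\quad\text{with respect to }\le_C\quad\text{subject to }x\in\X,
\end{equation}
with upper image $\P:=\cl(f(\X)+C)$. A point $x\in\X$ is a \emph{weak minimizer} if
$\{f(x)\}-\Int C$ does not meet $f(\X)$. We use the solution concept of \cite{WURKH23} in
the Euclidean form of \cite{KU}.

\begin{definition}\label{def:solution}
A finite set $\Y\subseteq\R^q$ is a \emph{$\delta$-outer approximation} of a convex cone $K$
if $K\subseteq\cone\Y$ and $d^H(K\cap B(0,1),\cone\Y\cap B(0,1))\le\delta$. Reversing the
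inclusion defines a \emph{$\delta$-inner approximation}. A pair $(\bar\X,\Y)$ is a
\emph{finite weak $(\eps,\delta)$-solution} of \eqref{eq:P} if $\bar\X$ is a finite nonempty
set of weak minimizers, $\Y$ is a $\delta$-outer approximation of $\P_\infty$, and
\begin{equation}\label{eq:incl}
\P\subseteq\conv f(\bar\X)+\cone\Y-\eps\{c\}.
\end{equation}
We denote by $N(\eps,\delta)$ the least cardinality of $\bar\X$ among all such pairs, and
set $N(\eps,\delta)=\infty$ if there is none.
\end{definition}

For $w\in C^+$, the weighted sum scalarization is
\begin{equation}\tag{P$_w$}\label{eq:Pw}
\text{minimize } w^\T f(x)\quad\text{subject to }x\in\X.
\end{equation}
If $w\ne0$, its optimal solutions are weak minimizers. We work with the negative of its
value and the cone on which it is finite,
\[
\varphi(w):=-\inf_{x\in\X}w^\T f(x),\qquad W:=\{w\in C^+\mid\varphi(w)<\infty\}.
\]
The function $\varphi$ is convex and positively homogeneous. The next proposition collects
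what we need about the first phase.

\begin{proposition}[{\cite[Proposition 4.12]{Ulus18}, \cite[Propositions 4.4 and 4.7]{KU}}]
\label{prop:known}
We have $\P_\infty^+=\cl W$. Let $\delta\in(0,1)$ and $W_c:=\{w\in W\mid c^\T w\le1\}$. If a
finite set $\bar W\subseteq W_c$ satisfies $d^H(W_c,\conv\bar W)\le\delta$, then every
finite set of generators of $(\cone\bar W)^+$ is a $\delta$-outer approximation of
$\P_\infty$.
\end{proposition}

In particular, $W\ne\{0\}$ if and only if $\P\ne\R^q$. In this case the base
\[
\Lambda:=\{w\in\P_\infty^+\mid c^\T w=1\}
\]
is nonempty, compact and convex, and $\ri\Lambda\subseteq\ri W$.

\section{Bounding $N(\eps,\delta)$ via $\P_\infty^+$}\label{sect:general}

We first restate \eqref{eq:incl} in terms of weights. It says that $\varphi$ is approximated
from below by finitely many linear functions on a cone close to $\P_\infty^+$. The size of a
solution is therefore governed by the behavior of $\varphi$ near the boundary of $W$.

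\begin{lemma}\label{lem:dual}
Let $\bar\X\subseteq\X$ be finite and nonempty, and let $\Y$ be finite with
$\P_\infty\subseteq\cone\Y$. Then \eqref{eq:incl} holds if and only if for every
$w\in(\cone\Y)^+$ there is $x\in\bar\X$ with
\begin{equation}\label{eq:serve}
\varphi(w)\le-w^\T f(x)+\eps\,c^\T w.
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:incl} is a polyhedron. It is the intersection, over
$w\in(\cone\Y)^+$, of the sets
$\{y\mid w^\T y\ge\min_{x\in\bar\X}w^\T f(x)-\eps c^\T w\}$. Each such $w$ lies in
$\P_\infty^+\subseteq C^+$, so $\inf_{y\in\P}w^\T y=-\varphi(w)$.
\end{proof}

Our lower bounds come from weights that no choice of $\Y$ can exclude and no two of which
can share a minimizer.

\begin{proposition}\label{prop:packing}
Let $\delta\in(0,1)$ and let $V\subseteq W\setminus\{0\}$ be finite. Suppose that
$B(w,\delta\norm{w})\subseteq\P_\infty^+$ for all $w\in V$, and that
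\[
\Delta(w,w'):=\varphi(w)+\varphi(w')-\varphi(w+w')>\eps\,c^\T(w+w')
\]
for all distinct $w,w'\in V$. Then $N(\eps,\delta)\ge|V|$.
\end{proposition}

\begin{proof}
Let $(\bar\X,\Y)$ be a finite weak $(\eps,\delta)$-solution. Take $w\in V$ and a unit vector
$y\in\cone\Y$. There is $r\in\P_\infty$ with $\norm{y-r}\le\delta$, so $r\ne0$ and the angle
between $y$ and $r$ is at most $\arcsin\delta$. Since
$w-\delta\norm{w}r/\norm{r}\in\P_\infty^+$, the angle between $w$ and $r$ is at most
$\arccos\delta$. The two bounds add up to $\pi/2$, hence $w^\T y\ge0$. This shows
$V\subseteq(\cone\Y)^+$.

By Lemma~\ref{lem:dual}, every $w\in V$ satisfies \eqref{eq:serve} with some $x\in\bar\X$.
If the same $x$ served distinct $w$ and $w'$, then adding the two inequalities and using
$-(w+w')^\T f(x)\le\varphi(w+w')$ would give $\Delta(w,w')\le\eps c^\T(w+w')$.
\end{proof}

The proof uses only $\bar\X\subseteq\X$. All our lower bounds thus remain valid if arbitrary
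feasible points are allowed in place of weak minimizers.

For the upper bound we need two lemmas. The first is the argument of \cite{Dudley74,BI75},
written for functions.

\begin{lemma}\label{lem:local}
Let $\phi$ be convex on $B(0,2)\subseteq\R^m$ with $|\phi|\le M$, where $M>0$, and let $g(u)$
be a subgradient of $\phi$ at $u$ for each $u\in B(0,1)$. For every $\eps>0$ there are at
most $(1+6\sqrt{M/\eps})^m$ points $u_i\in B(0,1)$ such that
\[
\phi(u)\le\max_i\bigl\{\phi(u_i)+g(u_i)^\T(u-u_i)\bigr\}+\eps
\qquad\text{for all }u\in B(0,1).
\]
\end{lemma}

\begin{proof}
We have $\norm{g(u)}\le2M$, so $\mu(u):=u+g(u)/M$ lies in $B(0,3)$. Let $r:=\sqrt{\eps/M}$
and choose a maximal family $(u_i)$ whose images under $\mu$ are more than $r$ apart.
Comparing volumes shows that it has at most $(1+6/r)^m$ members. For $u\in B(0,1)$ there is
$i$ with $\norm{\mu(u)-\mu(u_i)}\le r$. The subgradient inequality at $u$ and the inequality
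$4a^\T a'\le\norm{a+a'}^2$ give
\[
\phi(u)-\phi(u_i)-g(u_i)^\T(u-u_i)\le(g(u)-g(u_i))^\T(u-u_i)\le Mr^2/4\le\eps.\qedhere
\]
\end{proof}

The second lemma covers a boundary layer by ellipsoids. Estimates of this order are known
for Macbeath regions \cite{AFM17}. We include a short proof, in which the gradient of a
barrier takes the place of the polarity arguments used in that literature, see for
instance \cite{AM23}.

\begin{lemma}\label{lem:cover}
Let $\Lambda\subseteq\R^m$, $m\ge1$, be compact and convex with $0\in\Int\Lambda$. For
$u\in\Lambda$ put $\theta(u):=\max\{t\in[0,1]\mid u\in(1-t)\Lambda\}$. For every $t\in(0,1]$,
the layer $\Sigma_t:=\{u\in\Lambda\mid t/2\le\theta(u)\le t\}$ is covered by at most
$\kappa t^{-(m-1)/2}$ ellipsoids $E(u_i,\frac14)$ such that $\theta\ge t/4$ on
$E(u_i,\frac12)$.
\end{lemma}

\begin{proof}
The function $\theta$ is concave and nonnegative, as $1-\theta$ is the gauge of $\Lambda$.
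Let $u\in\Sigma_t$ and $\norm{h}_u\le\frac12$. Since $u+2h$ and $u-h$ lie in $\Lambda$,
concavity gives $\theta(u)/2\le\theta(u+h)\le2\theta(u)$. Hence
\[
E(u,\tfrac12)\subseteq\Omega:=\{v\in\Lambda\mid t/4\le\theta(v)\le2t\}.
\]
We have $\vol\Omega\le2mt\vol\Lambda$. Every $v\in\Omega$ satisfies
$\{v\}+\frac t4\Lambda\subseteq\Lambda$, so \eqref{eq:grad} yields
$\norm{\nabla b(v)}\le\kappa/t$. The map $\nabla b$ is injective with Jacobian matrix $H$.
By the Cauchy--Schwarz inequality and a change of variables,
\begin{equation}\label{eq:CS}
\int_\Omega\sqrt{\det H}\le\bigl(\vol\Omega\cdot\vol\nabla b(\Omega)\bigr)^{1/2}
\le\kappa t^{-(m-1)/2}.
\end{equation}
By \eqref{eq:dikin}, the integral of $\sqrt{\det H}$ over any $E(u,\frac1{10})$ is at least
$(0.09)^m\vol B(0,1)$. So \eqref{eq:CS} bounds, up to a constant, the size of every family of
points $u_i\in\Sigma_t$ with pairwise disjoint ellipsoids $E(u_i,\frac1{10})$. Take a maximal
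such family. For $u\in\Sigma_t$ there are an index $i$ and a point
$v\in E(u,\frac1{10})\cap E(u_i,\frac1{10})$. Applying \eqref{eq:dikin} twice, we obtain
\[
\norm{u-u_i}_{u_i}\le\norm{v-u_i}_{u_i}+(\tfrac{10}9)^2\norm{u-v}_u<\tfrac14.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $W\ne\{0\}$ and that \eqref{eq:Pw} has an optimal solution for every
$w\in\ri W$. Suppose further that there are $w^\circ\in\ri\Lambda$ and $\gamma>0$ such that
\begin{equation}\label{eq:growth}
\varphi(w)\le\kappa t^{-\gamma}\qquad\text{for all }t\in(0,1]\text{ and }
w\in\Lambda_t:=(1-t)\Lambda+t\{w^\circ\}.
\end{equation}
Then, for all $\eps,\delta\in(0,1)$,
\[
N(\eps,\delta)\le\kappa_1\,\eps^{-d/2}\,\delta^{-(d(\gamma+1)-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $m:=\dim\Lambda\le d$. If $m=0$, then $\P_\infty$ is a halfspace and one minimizer
suffices by Lemma~\ref{lem:dual}. Let $m\ge1$. We identify the affine hull of $\Lambda$ with
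$\R^m$, with $w^\circ$ as the origin, so that $\Lambda_t=\{\theta\ge t\}$.

First, we choose $\Y$. Let $\tau:=\delta/(2+2\diam\Lambda)$ and take a polytope $\Pi$ with
$\Lambda_{2\tau}\subseteq\Pi\subseteq\Lambda_\tau$. Let $\bar W\subseteq\R^q$ consist of the
vertices of $\Pi$ and the zero weight. Then $\bar W\subseteq W_c$ and
$d^H(W_c,\conv\bar W)\le2\tau\diam\Lambda\le\delta$. By Proposition~\ref{prop:known}, there is
a $\delta$-outer approximation $\Y$ of $\P_\infty$ with $(\cone\Y)^+=\cone\Pi$.

Second, we choose $\bar\X$. For $w\in\ri\Lambda$ fix an optimal solution $x^w$ of
\eqref{eq:Pw}. The affine function $w'\mapsto-w'^\T f(x^w)$ supports $\varphi$ at $w$. The
layers $\Sigma_t$ with $t\in\{1,\frac12,\frac14,\dots\}$ and $t\ge\tau$ cover $\Pi$. Cover
each of them as in Lemma~\ref{lem:cover}. On each ellipsoid $E(u_i,\frac12)$ of the layer
$\Sigma_t$ we have $|\varphi|\le\kappa t^{-\gamma}$, by \eqref{eq:growth} and because $\varphi$
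is bounded below on $\Lambda$. We map this ellipsoid affinely onto $B(0,2)$ and apply
Lemma~\ref{lem:local}. This gives at most $\kappa(\eps t^\gamma)^{-m/2}$ weak minimizers $x^w$
such that every weight in $E(u_i,\frac14)$ satisfies \eqref{eq:serve} with one of them.

Let $\bar\X$ collect all these points. By homogeneity and Lemma~\ref{lem:dual}, the pair
$(\bar\X,\Y)$ is a finite weak $(\eps,\delta)$-solution. Since $m(\gamma+1)>1$, summing a
geometric series gives
\[
|\bar\X|\le\kappa\sum_t t^{-(m-1)/2}(\eps t^\gamma)^{-m/2}
\le\kappa_1\eps^{-m/2}\delta^{-(m(\gamma+1)-1)/2}.
\]
The claim follows from $m\le d$.
\end{proof}

The next proposition shows that this bound is attained when the cone of weights is round
and $\varphi$ blows up at the rate $\gamma$ along its whole boundary.

\begin{proposition}\label{prop:radial}
Suppose that $\P_\infty^+=T\Lor$ for an invertible matrix $T$, and that
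$\varphi(T(1,u))=\psi(\norm{u})$ for $\norm{u}<1$. Here $\psi\in C^2[0,1)$ is nondecreasing
and, for some $a,\gamma>0$,
\[
\psi'(r)\ge a(1-r)^{-\gamma-1},\qquad\psi''(r)\ge a(1-r)^{-\gamma-2}
\qquad\text{for }r\in[\tfrac14,1).
\]
Then there is $\delta_0>0$ such that
$N(\eps,\delta)\ge\kappa\,\eps^{-d/2}\delta^{-(d(\gamma+1)-1)/2}$ for all $\eps\in(0,1)$ and
$\delta\in(0,\delta_0)$.
\end{proposition}

\begin{proof}
Let $t:=2\norm{T}\norm{T^{-1}}\delta$ and assume $t\le\frac14$. We use weights
$w=T(1,r\omega)$ with $r\in[1-2t,1-t]$ and $\norm{\omega}=1$. The ball of radius $t/\sqrt2$
around $(1,r\omega)$ lies in $\Lor$, and $\norm{w}\le\sqrt2\norm{T}$. Hence
$B(w,\delta\norm{w})\subseteq\P_\infty^+$. Two such weights satisfy
$\eps c^\T(w+w')<3\norm{T}\eps$.

Put $\bar r:=(r+r')/2$ and $\rho:=\norm{r\omega+r'\omega'}/2$. From
$\bar r^2-\rho^2=rr'\norm{\omega-\omega'}^2/4$ and $r,r'\in[\frac12,1)$ we get
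$\bar r-\rho\ge\norm{\omega-\omega'}^2/32$. Therefore
\begin{align*}
\Delta(w,w')&=\bigl[\psi(r)+\psi(r')-2\psi(\bar r)\bigr]+2\bigl[\psi(\bar r)-\psi(\rho)\bigr]\\
&\ge\frac a4(2t)^{-\gamma-2}(r-r')^2
+2a(3t)^{-\gamma-1}\min\Bigl\{t,\frac{\norm{\omega-\omega'}^2}{32}\Bigr\}.
\end{align*}
For small $\delta$ we have $2a(3t)^{-\gamma-1}t\ge3\norm{T}$. So, for a suitable constant
$\kappa_1$, the inequality $\Delta(w,w')\ge3\norm{T}\eps$ holds whenever
\[
|r-r'|\ge h_1:=\kappa_1(\eps t^{\gamma+2})^{1/2}\qquad\text{or}\qquad
\norm{\omega-\omega'}\ge h_2:=\kappa_1(\eps t^{\gamma+1})^{1/2}.
\]
There are at least $t/h_1$ admissible radii at mutual distance at least $h_1$. For small
$\delta$ we have $h_2\le1$, and there are at least $\kappa h_2^{-(d-1)}$ unit vectors in $\R^d$
at mutual distance at least $h_2$. Proposition~\ref{prop:packing}, applied to all
combinations, gives
\[
N(\eps,\delta)\ge\kappa(\eps t^\gamma)^{-1/2}(\eps t^{\gamma+1})^{-(d-1)/2}.\qedhere
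\]
\end{proof}

\section{Bounds for special cases}\label{sect:special}

It remains to find the largest possible exponent $\gamma$ in each class of problems. In both
cases below, we obtain it by estimating the dual variables that the first phase of
\cite{KU} projects away.

\subsection{Semidefinite problems}\label{subsect:sdp}

Given $P\in\R^{n\times q}$ and $F_1,\dots,F_n,G\in S^k$ with $k\ge2$, write
$F(x):=\sum_ix_iF_i$ and $F^*(Z):=(\tr(F_iZ))_{i=1}^n$. We consider
\begin{equation}\tag{SDVP}\label{SDVP}
\text{minimize }P^\T x\quad\text{with respect to }\le_C\quad
\text{subject to }F(x)+G\preceq0.
\end{equation}
The dual of its weighted sum scalarization is
\begin{equation}\tag{D$_w$}\label{eq:Dw}
\text{maximize }\tr(GZ)\quad\text{subject to }F^*(Z)=-Pw,\quad Z\succeq0.
\end{equation}
By weak duality, $\varphi(w)\le-\tr(GZ)$ for every feasible $Z$.

\begin{assumption}\label{assm}
Problem \eqref{SDVP} is feasible, and \eqref{eq:Dw} has a positive definite feasible point
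for at least one $w\in C^+\setminus\{0\}$.
\end{assumption}

Let $K:=F^*(S^k_+)$. By the bipolar theorem and \cite[Theorems 6.3 and 6.6]{Rock70},
\begin{equation}\label{eq:K}
\cl K=\{y\mid y^\T x\le0\text{ whenever }F(x)\preceq0\},\qquad
\ri\cl K=\{F^*(Z)\mid Z\succ0\}.
\end{equation}
The solutions of $F(x)\preceq0$ are the recession directions of the feasible set. It follows
that $-Pw\in\cl K$ for all $w\in\cl W$. It also follows that \eqref{eq:Dw} has a positive
definite feasible point if $w^\T P^\T x>0$ for every nonzero recession direction $x$, since
then $-Pw\in\Int\cl K$.

\begin{definition}\label{def:sd}
Let $\mathcal L:=\spn\{F_1,\dots,F_n\}$. A \emph{reduction of length $s$} consists of
subspaces $\R^k=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_s$ and matrices
$Z_1,\dots,Z_s\in\mathcal L^\perp=\ker F^*$ with two properties:
\begin{enumerate}[(a)]
\item the quadratic form of $Z_j$, restricted to $U_{j-1}$, is positive semidefinite with
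kernel $U_j$;
\item $\mathcal L$ contains a positive semidefinite matrix with range $U_s$.
\end{enumerate}
The least such $s$ is the \emph{singularity degree} of the homogeneous constraint
$F(x)\preceq0$.
\end{definition}

Facial reduction shows that a reduction exists, see \cite{Sturm00}. By induction on $j$,
every matrix in $\mathcal L\cap S^k_+$ has its range in $U_j$. The singularity degree is at
most $k-1$. Indeed, a reduction of length $k$ forces $\mathcal L\cap S^k_+=\{0\}$. Then
$\mathcal L^\perp$ contains a positive definite matrix, and one step is enough.

The next lemma follows the construction in \cite{LMT16} and keeps track of the norms.

\begin{lemma}\label{lem:mult}
Suppose there is a reduction of length $s$, and let $A\subseteq\cl K$ be bounded. For all
$y\in A$ and $t\in(0,1]$ there is $Y\in S^k$ with
\[
F^*(Y)=y,\qquad Y\succeq-tI,\qquad\norm{Y}\le\kappa t^{-(2^s-1)}.
\]
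\end{lemma}

\begin{proof}
We show the following for $j=s,s-1,\dots,0$. For all $y\in A$ and $t\in(0,1]$ there is $Y$
such that $F^*(Y)=y$, the form $Y+tI$ is positive semidefinite on $U_j$, and
$\norm{Y}\le\kappa_jt^{-(2^{s-j}-1)}$.

For $j=s$, let $Q$ be the orthogonal projector onto $U_s$, and let $F(\hat x)\succeq0$ have
range $U_s$. If $y=F^*(Z)$ with $Z\succeq0$, then $\hat x^\T y=\tr(F(\hat x)QZQ)$, and so
$\norm{QZQ}\le\kappa\norm{y}$. The linear map $Z\mapsto(F^*(Z),QZQ)$ has a linear right inverse
on its range. Hence there is $Y$ with $F^*(Y)=y$, $QYQ\succeq0$ and
$\norm{Y}\le\kappa\norm{y}$. By compactness, the same is true for $y\in\cl K$.

For the step from $j$ to $j-1$, take the matrix $Y$ that belongs to $j$ and $t/2$. Let
$\sigma>0$ be such that $z^\T Z_jz\ge\sigma\norm{z}^2$ on $U_{j-1}\cap U_j^\perp$, and put
$\alpha:=(\norm{Y}+2\norm{Y}^2/t)/\sigma$. For $v\in U_j$ and $z\in U_{j-1}\cap U_j^\perp$,
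\[
(v+z)^\T(Y+\alpha Z_j+tI)(v+z)\ge
\frac t2\norm{v}^2-2\norm{Y}\norm{v}\norm{z}+\frac{2\norm{Y}^2}t\norm{z}^2\ge0.
\]
Moreover, $F^*(Y+\alpha Z_j)=y$. The norm of $Y+\alpha Z_j$ is at most a constant times $t$
raised to the power $-2(2^{s-j}-1)-1=-(2^{s-j+1}-1)$.
\end{proof}

\begin{theorem}\label{thm:sdp}
Suppose that Assumption~\ref{assm} holds and that the singularity degree is at most $s$,
where $s\ge1$. Then, for all $\eps,\delta\in(0,1)$,
\[
N(\eps,\delta)\le\kappa\,\eps^{-(q-1)/2}\,\delta^{-((q-1)2^s-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $w^1\in W\setminus\{0\}$ be the weight in Assumption~\ref{assm}, so that
$-Pw^1\in\ri\cl K$. If $w\in\ri W$, then $w-\alpha w^1\in W$ for some $\alpha>0$. Hence
$-Pw\in\cl K+\ri\cl K=\ri\cl K$. By \eqref{eq:K}, problem \eqref{eq:Dw} is strictly feasible.
As \eqref{eq:Pw} is feasible, it attains its optimum by the conic duality theorem.

Fix $w^\circ\in\ri\Lambda$ and a dual feasible point $Z^\circ\succeq\sigma I$ for $w^\circ$, with
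$\sigma\in(0,1]$. Let $w=(1-t)\bar w+tw^\circ$ with $\bar w\in\Lambda$. Lemma~\ref{lem:mult}
gives $Y\succeq-\sigma tI$ with $F^*(Y)=-(1-t)P\bar w$ and
$\norm{Y}\le\kappa t^{-(2^s-1)}$, where $\kappa$ does not depend on $\bar w$. Then
$Y+tZ^\circ$ is feasible for \eqref{eq:Dw}. Weak duality yields \eqref{eq:growth} with
$\gamma=2^s-1$, and Theorem~\ref{thm:general} applies.
\end{proof}

We now show that Theorem~\ref{thm:sdp} cannot be improved. For $s\ge1$ and
$x=(x_0,\dots,x_s)$, consider the matrix with rows and columns indexed by $0,\dots,s$,
\[
A_s(x):=\begin{pmatrix}
x_0&x_1/2&\cdots&x_{s-1}/2&x_s/2\\
x_1/2&-x_2&&&\\
\vdots&&\ddots&&\\
x_{s-1}/2&&&-x_s&\\
x_s/2&&&&1
\end{pmatrix}.
\]
Its diagonal is $(x_0,-x_2,\dots,-x_s,1)$, which for $s=1$ means $(x_0,1)$. The constraint
$A_s(x)\succeq0$ has the form in \eqref{SDVP} with $G=-E_{ss}$, and $x=0$ is feasible. For
$u\in\R^s$ define
\[
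z_1:=u_1,\qquad z_j:=z_{j-1}^2+u_j\quad(2\le j\le s),\qquad\Phi(u):=z_s^2.
\]

\begin{lemma}\label{lem:chain}
\begin{enumerate}[(a)]
\item The homogeneous part of $A_s(x)\succeq0$ has singularity degree at most $s$. Its
solutions are the points with $x_0\ge0$ and $x_1=\dots=x_s=0$.
\item If $u\ge0$ and $u_1>0$, then
$\min\{x_0+\sum_{j=1}^su_jx_j\mid A_s(x)\succeq0\}=-\Phi(u)$.
\item Let $u,u'$ be as in (b), and let $z,z',\bar z$ belong to $u$, $u'$ and
$\bar u:=(u+u')/2$. With $\lambda_j:=\prod_{i=j+1}^s2\bar z_i$,
\[
\Phi(u)+\Phi(u')-2\Phi(\bar u)\ge\frac12\sum_{j=1}^s\lambda_j(z_j-z_j')^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\mathcal L=\{A_s(x)-E_{ss}\mid x\in\R^{s+1}\}$. Take $Z_1:=E_{ss}$ and
$Z_{s-j+1}:=E_{jj}+E_{0,j+1}+E_{j+1,0}$ for $1\le j\le s-1$. Let $U_i$ be spanned by the
coordinates $0,\dots,s-i$. These matrices lie in $\mathcal L^\perp$, the matrix $Z_{s-j+1}$
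restricts to $E_{jj}$ on $U_{s-j}$, and $E_{00}\in\mathcal L$. So this is a reduction of length
$s$, and $\mathcal L\cap S^{s+1}_+$ is the ray through $E_{00}$.

(b), (c) With $\hat z:=(1,z_1,\dots,z_s)$, we have for every $x$ the identity
\begin{equation}\label{eq:id1}
\hat z^\T A_s(x)\hat z=x_0+\sum_{j=1}^su_jx_j+\Phi(u).
\end{equation}
Hence $-\Phi(u)$ is a lower bound in (b). All $\bar z_j$ are positive. Define $\bar x$ by
$\bar x_0:=\sum_j\lambda_j\bar z_j^2$ and $\bar x_j:=-2\lambda_j\bar z_j$ for $j\ge1$. The
diagonal entries of $A_s(\bar x)$ with indices $1,\dots,s$ are $\lambda_1,\dots,\lambda_s$, and
\begin{equation}\label{eq:id2}
v^\T A_s(\bar x)v=\sum_{j=1}^s\lambda_j(v_j-\bar z_jv_0)^2\qquad\text{for all }v\in\R^{s+1}.
\end{equation}
So $\bar x$ is feasible and attains the value $-\Phi(\bar u)$ for $\bar u$. Taking $u'=u$ proves
(b). For (c), add \eqref{eq:id1} for $u$ and $u'$ at $x=\bar x$ and use \eqref{eq:id2}. This
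gives
\[
\Phi(u)+\Phi(u')-2\Phi(\bar u)
=\sum_{j=1}^s\lambda_j\bigl[(z_j-\bar z_j)^2+(z_j'-\bar z_j)^2\bigr],
\]
and each bracket is at least $(z_j-z_j')^2/2$.
\end{proof}

\begin{theorem}\label{thm:round}
For every $q\ge2$, $s\ge1$ and ordering cone $C$, there is a problem \eqref{SDVP} with
$n=s+q$ and $k=s+q+1$ that satisfies Assumption~\ref{assm}, has singularity degree at most
$s$, and for which
\[
N(\eps,\delta)\ge\kappa\,\eps^{-(q-1)/2}\,\delta^{-((q-1)2^s-1)/2}
\]
for all $\eps\in(0,1)$ and all $\delta$ below a positive constant.
\end{theorem}

\begin{proof}
Since $C^+$ has nonempty interior, there is an invertible $T$ with $T\Lor\subseteq C^+$. In
the variables $x\in\R^{s+1}$ and $y\in\R^d$, consider
\[
\text{minimize }(T^\T)^{-1}\begin{pmatrix}x_0+x_1\\y\end{pmatrix}\quad\text{subject to }
A_s(x)\succeq0,\quad\begin{pmatrix}x_0&y^\T\\y&x_0I\end{pmatrix}\succeq0,
\]
where the two constraints form one block diagonal inequality. The second says
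$\norm{y}\le x_0$. Pad the matrices $Z_j$ from Lemma~\ref{lem:chain}(a) with zeros and replace
$U_j$ by $U_j\times\R^q$. This is a reduction of length $s$, because $\mathcal L$ contains the
block diagonal matrix with blocks $E_{00}$ and $I$. The recession directions of the feasible
set are given by $x_1=\dots=x_s=0$ and $\norm{y}\le x_0$.

For $w=T(v_0,v')$, the scalarized objective is $v_0(x_0+x_1)+v'^\T y$. For $(v_0,v')=(1,0)$ it
is positive on every nonzero recession direction, so Assumption~\ref{assm} holds. For
$(v_0,v')\notin\Lor$ it is negative on some recession direction, so $W\subseteq T\Lor$.

Now let $(v_0,v')=(1,u)$ with $r:=\norm{u}<1$. Minimizing over $y$ leaves the objective
$(1-r)x_0+x_1$ under the constraint $A_s(x)\succeq0$. By Lemma~\ref{lem:chain}(b),
\[
\varphi(T(1,u))=(1-r)\,\Phi\bigl((1-r)^{-1},0,\dots,0\bigr)=(1-r)^{-(2^s-1)}.
\]
Thus $\P_\infty^+=T\Lor$, and Proposition~\ref{prop:radial} applies with $\gamma=2^s-1$.
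\end{proof}

For $q\ge3$, the recession cone in Theorem~\ref{thm:round} is not polyhedral. One might hope
that the difficulty disappears if the first phase can be done exactly. The next theorem
shows that it persists even if the recession cone is the orthant. It also expresses the
bounds through the order of the matrices.

\begin{theorem}\label{thm:order}
Let $2\le q\le k$ and $\beta:=(q-1)2^{k-2}-\frac12$.
\begin{enumerate}[(a)]
\item Every problem \eqref{SDVP} of order $k$ that satisfies Assumption~\ref{assm} has
$N(\eps,\delta)\le\kappa\,\eps^{-(q-1)/2}\delta^{-\beta}$ for all $\eps,\delta\in(0,1)$.
\item The problem
\begin{equation}\label{eq:arrow}
\text{minimize }(x_0,\dots,x_{q-1})^\T\quad\text{with respect to }\le_{\R^q_+}\quad
\text{subject to }A_{k-1}(x)\succeq0
\end{equation}
satisfies Assumption~\ref{assm} and has $\P_\infty=\R^q_+$. For all $\eps>0$ and
$0<\delta\le1/(3\sqrt{q-1})$,
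\[
N(\eps,\delta)\ge\kappa\,\eps^{-(q-1)/2}\,\delta^{-\beta+(2^{q-1}-q/2-1)}.
\]
\end{enumerate}
For $q=2$, the two exponents of $1/\delta$ coincide and equal $(2^{k-1}-1)/2$.
\end{theorem}

\begin{proof}
Let $s:=k-1$. Part (a) is Theorem~\ref{thm:sdp}. In (b), the objective $x_0$ is positive on
the nonzero recession directions by Lemma~\ref{lem:chain}(a), so Assumption~\ref{assm} holds.
We extend $u\in\R^d$ by zeros to a vector in $\R^s$. By Lemma~\ref{lem:chain}(b),
$\varphi(1,u)=\Phi(u)$ if $u_1,\dots,u_d>0$. Hence $\Int\R^q_+\subseteq W\subseteq\R^q_+$ and
$\P_\infty=\R^q_+$.

Put $R:=1/(3\sqrt d\,\delta)\ge1$ and
\[
h_j:=3(\eps/\delta)^{1/2}R^{-(2^s-2^j)/2},\qquad j=1,\dots,d.
\]
Let $V$ consist of the weights $w=(1,u)$ with $u_j\in\{R,R+h_j,R+2h_j,\dots\}\cap[R,2R]$ for
$j=1,\dots,d$. Each has $\norm{w}\le3\sqrt dR=1/\delta$ and all coordinates at least one.
Therefore $B(w,\delta\norm{w})\subseteq\R^q_+$.

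Take distinct $w=(1,u)$ and $w'=(1,u')$ in $V$, and let $j$ be the first index with
$u_j\ne u_j'$. Then $|z_j-z_j'|=|u_j-u_j'|\ge h_j$. Since $\bar z_i\ge R^{2^{i-1}}$ for all $i$,
we have $\lambda_j\ge R^{2^s-2^j}$. Lemma~\ref{lem:chain}(c) gives
\[
\Delta(w,w')\ge\tfrac12\lambda_jh_j^2\ge\frac{9\eps}{2\delta}>\frac{2\eps}\delta
\ge\eps\,c^\T(w+w').
\]
By Proposition~\ref{prop:packing},
\[
N(\eps,\delta)\ge\prod_{j=1}^d\frac R{h_j}
=\Bigl(\frac{R\sqrt\delta}{3\sqrt\eps}\Bigr)^dR^{d2^{s-1}-2^d+1}.
\]
The exponent of $1/\delta$ on the right is
$d2^{s-1}+d/2-2^d+1=\beta-(2^{q-1}-q/2-1)$.
\end{proof}

\begin{remark}
For $q\ge3$, Theorem~\ref{thm:order} leaves an additive gap in the exponent, which does not
depend on $k$. We do not determine the exact exponent as a function of $k$ in this case.
Problems of singularity degree zero satisfy the bound of Theorem~\ref{thm:sdp} with $s=1$,
but we do not claim that it is sharp for them.
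\end{remark}

\subsection{Convex quadratic problems}\label{subsect:quad}

Let $f$ be $C$-convex with components $f_i(x)=x^\T P_ix+a_i^\T x$, where $P_i\in S^n$. We
consider
\begin{equation}\tag{QVP}\label{QVP}
\begin{aligned}
&\text{minimize } f(x)\quad\text{with respect to }\le_C\\
&\text{subject to } x^\T Q_jx+b_j^\T x+r_j\le0,\quad j=1,\dots,p,
\end{aligned}
\end{equation}
where $Q_j\in S^n_+$. Linear constraints are included by allowing $Q_j=0$. Put
\[
M(w,\nu):=\sum_iw_iP_i+\sum_j\nu_jQ_j,\qquad\ell(w,\nu):=\sum_iw_ia_i+\sum_j\nu_jb_j.
\]
For $(w,\nu)\in C^+\times\R^p_+$, the matrix $M=M(w,\nu)$ is positive semidefinite. With
$\ell=\ell(w,\nu)$ and the pseudoinverse $M^\dagger$, the Lagrange dual function of
\eqref{eq:Pw} is
\begin{equation}\label{eq:quaddual}
g(w,\nu)=\begin{cases}
\nu^\T r-\frac14\ell^\T M^\dagger\ell&\text{if }\ell\in\ran M,\\
-\infty&\text{otherwise.}
\end{cases}
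\end{equation}
As in \cite[Assumption 4.2]{KU}, strong duality means that
$-\varphi(w)=\sup_{\nu\ge0}g(w,\nu)$ for every $w\in C^+$.

\begin{theorem}\label{thm:quad}
\begin{enumerate}[(a)]
\item Suppose that \eqref{QVP} is feasible, strong duality holds and $\P\ne\R^q$. Then, for
all $\eps,\delta\in(0,1)$,
\[
N(\eps,\delta)\le\kappa\,\eps^{-(q-1)/2}\,\delta^{-(2q-3)/2}.
\]
\item For every $q\ge2$ there is such a problem, with $C=\P_\infty=\Lor$ and no constraints,
for which the reverse inequality holds with another constant, for all $\eps\in(0,1)$ and all
$\delta$ below a positive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A convex quadratic function that is bounded below on a nonempty set defined by finitely
many convex quadratic inequalities attains its infimum \cite{LZ99}. By
Theorem~\ref{thm:general}, it is thus enough to prove \eqref{eq:growth} with $\gamma=1$.

Let $D:=\{(w,\nu)\in C^+\times\R^p_+\mid\ell(w,\nu)\in\ran M(w,\nu)\}$. This is a convex cone,
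since the range of a sum of positive semidefinite matrices is the sum of their ranges. By
strong duality, its projection onto the weights is $W$. Choose $(w^\circ,\nu^\circ)\in\ri D$.
Then $w^\circ\in\ri W$. As $W\ne\{0\}$ is pointed, we can scale so that
$w^\circ\in\ri\Lambda$. Put $M^\circ:=M(w^\circ,\nu^\circ)$.

For $(w,\nu)\in D$ there is $\alpha>0$ with $(w^\circ,\nu^\circ)-\alpha(w,\nu)\in D$, whence
$0\preceq\alpha M(w,\nu)\preceq M^\circ$. It follows that
\begin{equation}\label{eq:range}
\ran M(w,\nu)\subseteq\ran M^\circ\qquad\text{and}\qquad\ell(w,\nu)\in\ran M^\circ.
\end{equation}
These conditions are linear in $(w,\nu)$, so they hold on $\spn D$.

The cone $\hat D:=\{(w,\nu)\in\spn D\mid\nu\ge0\}$ is polyhedral. Its projection is closed and
contains $W$, hence also $\Lambda$. By Hoffman's bound \cite{Hoffman52}, every
$\bar w\in\Lambda$ has a lift $(\bar w,\bar\nu)\in\hat D$ with $\norm{\bar\nu}\le\kappa$. Since
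$\bar w\in C^+$, we have $M(\bar w,\bar\nu)\succeq0$. The point
$(w,\nu):=(1-t)(\bar w,\bar\nu)+t(w^\circ,\nu^\circ)$ therefore stays in a bounded set and
satisfies \eqref{eq:range} and $M(w,\nu)\succeq tM^\circ$. Now \eqref{eq:quaddual} gives
$\varphi(w)\le-g(w,\nu)\le\kappa/t$.

(b) For $(\xi,y)\in\R\times\R^d$ let
\begin{equation}\label{eq:quadex}
f(\xi,y):=\begin{pmatrix}\xi^2+\norm{y}^2-2\xi\\2\xi y\end{pmatrix}.
\end{equation}
For $w=(1,u)$ we have $w^\T f=\norm{y+\xi u}^2+(1-\norm{u}^2)\xi^2-2\xi$. This function is
convex if $\norm{u}\le1$, so $f$ is $\Lor$-convex. Strong duality is trivial as there are no
constraints. For $\norm{u}<1$ we obtain $\varphi(1,u)=1/(1-\norm{u}^2)$, and hence
$\P_\infty^+=\Lor$. Proposition~\ref{prop:radial} applies with $T=I$, $\psi(r)=1/(1-r^2)$,
$\gamma=1$ and $a=\frac18$.
\end{proof}

For $q\ge3$, the ordering cone in (b) is not polyhedral, and we do not claim that the bound
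is sharp for polyhedral ordering cones.

\begin{remark}
Proposition~5.1 of \cite{KU}, in the version of September 2023, states that \eqref{QVP} is
bounded, meaning $\P\subseteq\{\hat p\}+C$ for some $\hat p$, if $P_1,\dots,P_q$ are linearly
independent or if there is a nonlinear constraint. Problem \eqref{eq:quadex} contradicts the
first statement. Its matrices are linearly independent, while $\varphi(1,u)=\infty$ for
$\norm{u}=1$. Adding a new variable $\zeta$ with the constraint $\zeta^2\le1$ contradicts the
second. The description of $W$ on which that proposition rests omits the condition
$\ell\in\ran M$ of \eqref{eq:quaddual} when $M\ne0$. The results of \cite{KU} quoted in
Proposition~\ref{prop:known} are not affected.
\end{remark}

\section{Examples}\label{sect:examples}

We close with two examples based on problem \eqref{eq:arrow} with $q=2$. The first shows that
the lower bound is already severe for small problems and coarse tolerances. The second
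concerns the convex projection problem of the first phase.

\begin{example}
Let $k=10$, so that we minimize $(x_0,x_1)^\T$ over $x\in\R^{10}$ subject to
$A_9(x)\succeq0$. Let $\eps=1$ and $\delta=0.1$. Consider the weights $w=(1,u)$ with
\[
u\in\{9+i\cdot9^{-255}\mid i=0,1,2,\dots\}\cap[9,9.9].
\]
They satisfy $\norm{w}\le10$, hence $B(w,\delta\norm{w})\subseteq\R^2_+$. In
Lemma~\ref{lem:chain}(c) we have $\lambda_1\ge2^8\cdot9^{510}$. For two distinct weights this
gives $\Delta(w,w')\ge128>20\ge\eps c^\T(w+w')$. By Proposition~\ref{prop:packing},
\[
N(1,0.1)\ge0.9\cdot9^{255}>10^{243}.
\]
This holds for every choice of $c$ and of the approximation $\Y$, although the recession cone
is just $\R^2_+$.
\end{example}

\begin{example}
Let $k=s+1\ge2$ and $\delta\in(0,1)$. Here $\varphi(w_0,w_1)=w_1^{2^s}/w_0^{2^s-1}$ for
$w_0,w_1>0$, and $(0,1)\notin W$. The method of \cite{KU} produces a $\delta$-inner
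approximation of $\P_\infty^+=\R^2_+$ by projecting pairs $(w,Z)$ with $Z$ feasible for
\eqref{eq:Dw}. The resulting cone comes within $\delta$ of $(0,1)$, so one of its generators,
scaled to unit length, has $w_0\le\delta$. Since $G=-E_{ss}$, weak duality shows that every
feasible $Z$ for this weight satisfies
\[
Z_{ss}\ge\varphi(w)\ge(1-\delta^2)^{2^{s-1}}\delta^{-(2^s-1)}.
\]
The projected set $W_c$ is a triangle with one edge partly removed, but the points that have
to be projected grow at the largest rate that the proof of Theorem~\ref{thm:sdp} allows.
\end{example}

Our lower bounds rely on the absolute error $\eps$ in \eqref{eq:incl}. They make no statement
about solution concepts that measure a relative error, such as the one in \cite{DKL26}.

\end{document}
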